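# LLM Evaluation without Exact Low Rank: Anchored Comparisons and a Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank models let an evaluation platform compare $d$ language models on $d$ tasks from a number of votes $n$ that is nearly linear in $d$. The supporting inference theory assumes that the score matrix has exactly low rank. We determine what can be learned without this assumption. We assume that votes follow a Bradley–Terry–Luce model within each task, that scores are bounded, and that tasks arrive uniformly. The targets are the average score of each model and, given a spectral gap, the best low-rank approximation of the score matrix.

The answer depends on how the platform pairs models. Under the near-uniform pairing required by existing theory, neither target can be estimated consistently from $n\le d^{2-\delta}$ votes, however small the fixed departure from rank one. Suppose instead that the votes are concentrated on a few randomly chosen anchor models. Then a polynomial-time estimator recovers every bounded score matrix, in normalized spectral norm, at rate $(d\log^2 n/n)^{1/4}$. It rests on an identity: one vote against an opponent of known strength gives an unbiased estimate of the Szegő kernel. For $n\le d^2/\log^4 d$, the exponent $1/4$ is optimal among all rules, adaptive or not, that choose the pair without seeing the task. Rules that see the task attain the exponent $1/2$. When no score is isolated, we also obtain simultaneous confidence bands for the entries of the best low-rank approximation.

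## 1. Introduction

Platforms such as Arena rank large language models (LLMs) by asking users to vote between two responses (Chiang et al., 2024). A task-specific leaderboard is described by a matrix $T$, where $T_{a,u}$ is the score of model $a$ in context $u$. Under the Bradley–Terry–Luce (BTL) model, $a$ beats $b$ in context $u$ with probability $\sigma(T_{a,u}-T_{b,u})$, where $\sigma(x)=1/(1+e^{-x})$.

With many fine-grained contexts, most cells $(a,u)$ receive no vote. Li, Simchi-Levi and Sun (2026a) address this by assuming that $T$ has low rank, and they develop efficient inference for its functionals. Their sequel (2026b) adds entrywise recovery and rank certificates. Both papers need the rank assumption to hold exactly. Both also need *overlap*: every comparison must be sampled with nearly uniform probability.

Real score matrices are only approximately of low rank. In the Arena data of Li et al. (2026a), three factors carry about 95% of the squared Frobenius norm. The remainder cannot be recovered from sparse data. One would still hope to recover the three leading factors, or at least each model's average score.

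For linear observations this hope is justified, because the remainder acts as extra noise (Achlioptas and McSherry, 2007). A vote, however, is nonlinear in the score. An erratic model and a steady model with the same average score have different win rates. The remainder therefore causes a bias that does not average out. This raises the question studied here:

*If the score matrix is not exactly of low rank, can its low-rank part still be learned from sparse comparisons, and at what rate?*

### 1.1 Our contributions

Take $d$ models, $d$ uniformly arriving contexts, and $n=d^{1+\kappa}$ votes with $0<\kappa<1$. Put $N=n/d$. For bounded scores with a spectral gap, the table gives the minimax error for the best rank-one approximation, up to logarithms. The rate under exact low rank is attained by Li et al. (2026b). The last column is Corollary 5.5.

| Matchmaking | Exact low rank | Any fixed departure from it |
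|---|---|---|
| With overlap | $N^{-1/2}$ | no consistent estimator |
| Best rule that ignores the context | $N^{-1/2}$ | $N^{-1/4}$ |
| Best rule that sees the context | $N^{-1/2}$ | $N^{-1/2}$ |

The middle row describes any platform that assigns task categories after the votes have been collected.

**Overlap prevents consistent estimation.** With overlap and $n\le d^{2-\delta}$, no procedure can even tell reliably which of two groups of models is better on average (Theorem 3.1). The near-linear sample size of existing theory is thus lost under an arbitrarily small fixed misspecification.

**Linearizing a vote.** We give a simple matchmaking rule that ignores the context, together with a reweighting of its votes. The reweighted votes are nearly unbiased linear measurements of the scores, in mean square over the models (Theorem 4.2). No assumption is made on the rank or on the distribution of the bounded scores. This yields spectral-norm recovery at a nearly linear sample size, and a consistent estimate of the misspecification itself (Theorem 4.3).

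**A matching lower bound.** No rule that ignores the current context can improve on $N^{-1/4}$ by more than logarithms when $n\le d^2/\log^4d$ (Theorem 3.2). This covers rules that adapt to all earlier votes.

**Entrywise bands and other designs.** If no score is isolated, the fourth-root rate holds for all entries at once (Theorem 5.2). Anchors that are not chosen at random still give a polynomial rate, provided their scores fill some interval in each context (Proposition 5.3).

### 1.2 Closely related literature

**Approximate low rank.** For linear observations, Achlioptas and McSherry (2007) and Koltchinskii, Lounici and Tsybakov (2011) treat arbitrary bounded matrices. For binary data and comparisons, Davenport et al. (2014) and Negahban et al. (2018) allow a small nuclear norm or decaying singular values. Their bounds concern the whole matrix, and they do not vanish when a remainder of constant size is spread over many directions. To our knowledge, the low-rank part has not previously been estimated consistently from sparse comparisons in that case.

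**Heterogeneous preferences.** Siththaranjan, Laidlaw and Hadfield-Menell (2024) and Gölz, Haghtalab and Yang (2025) show that pooled win rates can misrepresent average utility. In Theorem 3.1 the contexts are observed, each may receive polynomially many votes, and the procedure may use their full joint pattern.

**Dithering and inverse problems.** A binary response can be linearized by a known random threshold whose range covers the signal and the noise. This is the idea behind special regressors (Lewbel, 2000) and dithered quantization (Chen et al., 2023). Here opponents serve as thresholds, but their scores are unknown, bounded and arbitrarily distributed. Once the kernel identity is available, our bias–variance calculation with known opponents is the standard one for kernel ridge regression (Caponnetto and De Vito, 2007). The lower bound follows the use of analytic continuation in mixture problems (Polyanskiy, Suresh and Wu, 2017; see also Trefethen, 2020). The last row of the table applies classical inverse binomial sampling (DeGroot, 1959; van Opheusden, Acerbi and Ma, 2020).

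### 1.3 Organization

Section 2 defines the model. Section 3 gives the lower bounds, Section 4 the estimator, and Section 5 the extensions. All proofs are in the appendices.

## 2. Model setting

There are $d_1$ models and $d_2$ contexts. A score tensor is covered by treating each combination of context labels as one context. Put $\bar d=\max(d_1,d_2)$ and $N=n/\bar d$. Throughout,
$$
\|T\|_\infty\le B,\qquad \mathbf 1^\top T=0. \tag{2.1}
$$
The second condition only fixes the unidentified shift in each context.

In round $i\le n$, a context $u_i$ is drawn uniformly, independently of the past. A *matchmaking rule* selects models $a_i,b_i$. The vote $Y_i\in\{-1,1\}$ then has conditional law
$$
\mathbb P(Y_i=1)=\sigma(T_{a_i,u_i}-T_{b_i,u_i}).
$$
The vote *touches* the cells $(a_i,u_i)$ and $(b_i,u_i)$. If $a_i=b_i$, it is a fair coin.

The rule may use the *history*, which consists of all earlier rounds and its own earlier random draws. It is *context-blind* if it does not use $u_i$. It has *overlap* if, given the history, each triple $(a,b,u)$ has probability at most $C/(d_1^2d_2)$. Uniform matchmaking has both properties.

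We write $\|\cdot\|_{\rm rms}$ for the root mean square of the entries of a vector or matrix, and $\|M\|_{\rm sp}=\|M\|_{\rm op}/\sqrt{d_1d_2}$. Let $s_k(T)$ be the $k$th singular value divided by $\sqrt{d_1d_2}$. Our targets are the vector of average scores $\mu(T)=T\mathbf 1/d_2$ and the best rank-$r$ approximation $[T]_r$. Note that $\|\mu(M)\|_{\rm rms}\le\|M\|_{\rm sp}\le\|M\|_{\rm rms}$.

For a gap $\gamma>0$ and a misspecification level $\tau\ge0$, define
$$
\mathcal T_r(\tau)=\bigl\{T\text{ satisfying (2.1)}:\ s_r(T)-s_{r+1}(T)\ge\gamma,\ \ \|T-[T]_r\|_{\rm rms}\le\tau\bigr\}.
$$
Exact low rank is the case $\tau=0$. In all lower bounds we assume $\gamma\le\gamma_0(B)$, for a small positive $\gamma_0(B)$. Constants $c,C$ may depend on fixed parameters such as $B,r,\gamma,\tau$, but not on $n,d_1,d_2$.

**Example 2.1 (Win rates hide the remainder).** Let the exponentiated scores of model $a$ be independent gamma variables with shape $x_a$. Averaged over contexts, $a$ beats $b$ with probability $x_a/(x_a+x_b)$. This is exactly a BTL law with scores $\log x_a$. Yet the average score of $a$ is the digamma function at $x_a$. For shapes 2 and 1, the apparent gap is $\log2$ and the true gap is 1. These scores are unbounded, and the example matches only single votes. The next section removes both defects.

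## 3. Information limits: overlap and context-blind matchmaking

### 3.1 Inconsistency under overlap

**Theorem 3.1.** Fix $B,\tau,\delta>0$ and let $n,d_1,d_2\to\infty$. Suppose that, given the history, each cell is touched by the next vote with probability at most $n^{-1-\delta}$. Then there is $c>0$ such that every estimator $\hat L$ satisfies
$$
\sup_{T\in\mathcal T_1(\tau)}\mathbb P_T\bigl(\|\hat L-[T]_1\|_{\rm rms}\ge c\bigr)\ge\tfrac12-o(1).
$$
The same holds for estimators of $\mu(T)$.

Moreover, fix two disjoint groups of $\lfloor d_1/4\rfloor$ models. Consider the $T\in\mathcal T_1(\tau)$ for which the two group averages of $\mu(T)$ differ by at least $c$. No procedure names the better group with worst-case error probability below $1/2-o(1)$.

The hypothesis holds under overlap whenever $n\le(d_1d_2)^{1-\delta}$. It also holds for every rule when $n\le d_2^{1-\delta}$. For a misspecified score tensor, therefore, the number of votes must be almost as large as the number of contexts.

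### 3.2 The fourth-root lower bound

**Theorem 3.2.** Fix $B,\tau>0$. Let $d_1=d_2=d$ and $C\le N\le d/\log^4d$. For every context-blind rule and every estimator $\hat L$,
$$
\sup_{T\in\mathcal T_1(\tau)}\mathbb P_T\Bigl(\|\hat L-[T]_1\|_{\rm rms}\ge\frac{c\,N^{-1/4}}{\log^2N}\Bigr)\ge\frac15 .
$$
The same holds for estimators of $\mu(T)$. Both statements remain true if the supremum is restricted to matrices that satisfy Assumption 5.1.

The proof builds two score distributions whose means differ by about $x$, while their vote probabilities differ by only about $x^2$. A model with $N$ votes cannot be assigned to one of them unless $Nx^4\gtrsim1$.

## 4. Anchored estimation and upper bound analysis

### 4.1 The estimator

Score whitening (Li et al., 2026a) makes the mean of a vote linear in the score to first order around an accurate initial estimate. Without low rank there is no such estimate. We need linearity over the whole range of scores, and we obtain it by weighting the opponents.

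Use model 1 as a reference, and put
$$
t_{a,u}=T_{a,u}-T_{1,u},\qquad w_{a,u}=\tanh(t_{a,u}/2).
$$
Then $|w_{a,u}|\le\rho_0:=\tanh B$. Set $\rho=(1+\rho_0)/2$.

Let $H^2$ be the Hardy space of power series with square-summable real coefficients, with the inner product of the coefficient sequences. Its reproducing kernel is the Szegő kernel $k_v(w)=1/(1-vw)$, so that $\langle f,k_v\rangle=f(v)$. The score, as a function of $w$, belongs to this space:
$$
t=\theta_0(w),\qquad \theta_0(w)=2\sum_{j\text{ odd}}\frac{w^j}{j},\qquad\|\theta_0\|^2=\frac{\pi^2}{2}.
$$

**Lemma 4.1 (A vote estimates the Szegő kernel).** If a model with parameter $w$ plays an opponent with parameter $v$, then
$$
\mathbb EY=\phi_v(w):=\frac{w-v}{1-vw},\qquad \mathbb E\,\frac{1+vY}{1-v^2}=k_v(w).
$$

The first identity is the subtraction formula for $\tanh$, and the second follows by substitution. Thus any combination of kernels centered at the opponents can be estimated without bias. Algorithm 1 chooses a combination close to a given $\theta\in H^2$. Unless stated otherwise, $\theta=\theta_0$.

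**Algorithm 1 (Anchored linearization).** Set $K=\lceil\sqrt N\rceil$, $m=\lfloor K/32\rfloor$ and $\lambda=C_0\log n/K$, with $C_0=C_0(B)$ large.

1. Draw anchors $b_1,\dots,b_K$ independently and uniformly from the models.
2. In each round, draw $j$ uniformly from $\{1,\dots,K\}$. With probability $1/2$, play $b_j$ against model 1 (a *calibration vote*). Otherwise, play a uniformly drawn model against $b_j$ (a *main vote*).
3. In each context, and for each $j$, average the first $m$ calibration votes and, separately, the next $m$. Clip the two averages to $[-\rho,\rho]$ and call them $\tilde v_j$ and $\hat v_j$.
4. In each context, solve for $g_1,\dots,g_K$:
$$
\frac1K\sum_{j=1}^K\frac{g_j}{1-\tilde v_i\hat v_j}+\lambda g_i=\theta(\tilde v_i),\qquad i=1,\dots,K. \tag{4.1}
$$
Set $g=0$ if calibration votes are missing or the system is singular.
5. Replace each main vote $Y$ against anchor $j$ by $Z=g_j(1+\hat v_jY)/(1-\hat v_j^2)$, using the values for its context.
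6. With $n_1$ the number of main votes, output
$$
W=\frac{d_1d_2}{n_1}\sum_{i\text{ main}}Z_i\,e_{a_i}e_{u_i}^\top,\qquad \hat T=(I-\mathbf 1\mathbf 1^\top/d_1)\,W .
$$

The rule in step 2 is context-blind and does not adapt to outcomes.

### 4.2 Main error bounds

Put
$$
\varepsilon_n=\Bigl(\frac{\bar d\log^2n}{n}\Bigr)^{1/4},\qquad\text{so that}\quad\varepsilon_n\asymp\sqrt\lambda .
$$

**Theorem 4.2 (Linearization).** Fix $\theta\in H^2$. Assume (2.1) and $n\ge C\bar d\log^2n$. Condition on the anchors and calibration votes, and let $h_{a,u}=\mathbb E[Z\mid a,u]$ be the mean of a reweighted main vote of model $a$ in context $u$. With probability at least $1-n^{-2}$, every context satisfies
$$
\frac1{d_1}\sum_a\bigl(h_{a,u}-\theta(w_{a,u})\bigr)^2\le C\varepsilon_n^2,\qquad \max_a\mathbb E[Z^2\mid a,u]\le C\varepsilon_n^{-2},\qquad |Z|\le C\varepsilon_n^{-2}.
$$

**Theorem 4.3 (Recovery without a rank assumption).** Assume (2.1) and $n\ge C\bar d\log^2n$. Fix $r$. With probability at least $1-n^{-1}$:

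1. $\|\hat T-T\|_{\rm sp}\le C\varepsilon_n$. In particular, $\|\mu(\hat T)-\mu(T)\|_{\rm rms}\le C\varepsilon_n$.
2. If $s_r(T)-s_{r+1}(T)\ge\gamma$, then $\|[\hat T]_r-[T]_r\|_{\rm rms}\le C\varepsilon_n$.
3. The estimator $\hat\tau_r^2$ in (B.5) is within $C\varepsilon_n$ of $\|T-[T]_r\|^2_{\rm rms}$.

### 4.3 Proof outline and technical challenges

Suppose first that the anchor parameters $v_j$ are known. Let $\Sigma=K^{-1}\sum_jk_{v_j}\otimes k_{v_j}$, where $(x\otimes y)f=x\langle y,f\rangle$. Then (4.1) gives $g_j=\alpha(v_j)$ with $\alpha=(\Sigma+\lambda)^{-1}\theta$. By Lemma 4.1, the mean of $Z$ is the function $\Sigma\alpha=\theta-\lambda\alpha$.

Thus the bias is $-\lambda$ times the weight function. The single bound $\langle\alpha,\Sigma\alpha\rangle\le\|\theta\|^2/\lambda$ controls both, whatever the distribution of the scores. On models distributed like the anchors, the squared bias is of order $\lambda$. The variance after $N$ votes is of order $1/(\lambda N)$. These balance at $\lambda\approx N^{-1/2}$.

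The difficulty is calibration. We need about $\sqrt N$ anchors to represent the pool at this resolution. Each $v_j$ is then known only to within $N^{-1/4}$, and weights of size $N^{1/4}$ could amplify this error to a constant. The two independent calibrations in (4.1) prevent this. One acts as an instrument for the other, so the errors average out across anchors.

## 5. Entrywise inference and extensions

### 5.1 Simultaneous confidence bands

Theorem 4.2 controls the bias on average over models. To control it for every model, we exclude scores that lie far from all others. Say that a finite family of numbers *fills* an interval $I$ if every closed subinterval of length $|I|/\log^3n$ contains at least a fraction $1/\log^4n$ of them.

**Assumption 5.1 (No isolated scores).** In each context $u$, the scores $(T_{a,u})_a$ fill the interval $[\min_aT_{a,u},\max_aT_{a,u}]$.

**Theorem 5.2.** Assume (2.1), Assumption 5.1, $s_r(T)-s_{r+1}(T)\ge\gamma$ and $n\ge C\bar d\log^{10}n$. A polynomial-time estimator $\check L$, computed from the votes of Algorithm 1, satisfies
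$$
\|\check L-[T]_r\|_\infty\le C\varepsilon_n\log^2n
$$
with probability at least $1-n^{-1}$.

The constant depends only on $B,r,\gamma$. Hence the intervals $\langle\Gamma,\check L\rangle\pm C\|\Gamma\|_1\varepsilon_n\log^2n$ cover $\langle\Gamma,[T]_r\rangle$ for all $\Gamma$ simultaneously. In the setting of Theorem 3.2, the width of the entrywise band is optimal up to logarithms.

### 5.2 Anchors that are not chosen at random

The most heavily sampled models on a real platform are usually not a random sample of the pool.

**Proposition 5.3.** Assume (2.1) and $n\ge C\bar d\log^{10}n$. Let the anchors be fixed models whose scores, in each context, fill some interval in $[-B,B]$ of length at least $\delta>0$. Then there is $\omega=\omega(B,\delta)\in(0,1)$ such that Theorems 4.3 and 5.2 hold with all error bounds replaced by $C(\varepsilon_n\log^2n)^\omega$. Assumption 5.1 is not needed.

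### 5.3 Matchmaking that sees the context

**Proposition 5.4.** Assume (2.1) and $n\ge C\bar d\log^2n$. Some rule that sees the context admits an estimator with $\|\hat T-T\|_{\rm sp}\le C\sqrt{\log n/N}$, with probability at least $1-n^{-1}$. Conversely, let $d_1=d_2=d$ and $C\le N\le d$. Under any rule, every estimator of $[T]_1$ has rms error at least $cN^{-1/2}$ with probability at least $1/5$, for some $T\in\mathcal T_1(0)$.

For a class of rules, define the *minimax error* as the infimum of all $x$ for which some rule in the class and some estimator achieve
$$
\sup_{T\in\mathcal T_1(\tau)}\mathbb P_T\bigl(\|\hat L-[T]_1\|_{\rm rms}>x\bigr)<\tfrac15 .
$$
Theorems 3.1, 3.2 and 4.3 and Proposition 5.4 give the following.

**Corollary 5.5 (Three exponents).** Fix $B,\tau>0$ and $\kappa\in(0,1)$. Let $d_1=d_2=d\to\infty$ and $n=\lceil d^{1+\kappa}\rceil$. The minimax error is of constant order for rules with overlap. It is $N^{-1/4+o(1)}$ for context-blind rules, and $N^{-1/2+o(1)}$ for unrestricted rules.

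These results determine exponents. We do not determine the logarithmic factors or a limiting distribution, and the constant in Theorem 3.1 is not explicit. Lemma 4.1 is specific to the logistic link.

# Supplementary material

We use four standard results. The first two are in Tropp (2012), the third is in Vershynin (2018), and the fourth consists of Wedin's theorems (Stewart and Sun, 1990).

- **(T1)** Let $X_1,\dots,X_K$ be i.i.d. positive semidefinite $D\times D$ matrices with mean $I$ and norm at most $R$. Their average is at least $I/2$ with probability at least $1-De^{-K/(8R)}$.
- **(T2)** Let $X_i$ be independent $d_1\times d_2$ matrices of norm at most $R$, and let $n\ge\bar d$. Suppose $\|\sum\mathbb EX_iX_i^\top\|$ and $\|\sum\mathbb EX_i^\top X_i\|$ are at most $V$. Then $\|\sum(X_i-\mathbb EX_i)\|\le C(\sqrt{V\log n}+R\log n)$ with probability at least $1-n^{-3}$.
- **(T3)** A $d_1\times d_2$ matrix with independent, centered, bounded entries has norm at most $C\sqrt{\bar d}$ with probability tending to one.
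- **(T4)** If $s_r(T)-s_{r+1}(T)\ge\gamma$ and $\|\hat T-T\|_{\rm sp}\le x\le\gamma/2$, then the projectors onto the leading $r$-dimensional singular spaces of $T$ and $\hat T$ differ by at most $Cx/\gamma$. For matrices of equal rank, $\|A^+-\hat A^+\|\le2\|A^+\|\|\hat A^+\|\|A-\hat A\|$.

## A. Proofs for Section 3

Both priors have the form $S=\beta\mathbf 1^\top+E$, where $E$ has independent, centered, bounded entries. We let $T$ be $S$ with its columns centered, which does not change the law of the votes. Let $\beta^\circ$ be the centered version of $\beta$.

By (T3), with probability tending to one, $\|T-\beta^\circ\mathbf 1^\top\|_{\rm sp}\le\xi:=C/\sqrt{\min(d_1,d_2)}$. Then $[T]_1-\beta^\circ\mathbf 1^\top$ has rank at most two and normalized spectral norm at most $2\xi$. Hence
$$
\begin{gathered}
\|[T]_1-\beta^\circ\mathbf 1^\top\|_{\rm rms}\le3\xi,\qquad \|\mu(T)-\beta^\circ\|_{\rm rms}\le\xi,\\
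s_1(T)-s_2(T)\ge\|\beta^\circ\|_{\rm rms}-2\xi,\qquad \|T-[T]_1\|_{\rm rms}\le\|E\|_{\rm rms}.
\end{gathered}\tag{A.1}
$$

### A.1 Proof of Theorem 3.1

**Step 1: The components are small.** View the cells as vertices and the votes as edges, added in time order. The *level* of a vote is one plus the largest level of an earlier vote in the components it touches. It is 1 if there is no such vote. By induction, a component whose largest level is $i$ has at most $2^i-1$ votes, and so at most $2^i$ cells.

Let $n_i$ be the final number of votes of level $i$. A vote of level $i+1$ must touch a component whose largest level is $i$. At any time there are at most $n_i$ such components. Hence
$$
\mathbb En_{i+1}\le n\cdot n^{-1-\delta}\,2^i\,\mathbb En_i .
$$
Since $n_1\le n$, we get $\mathbb En_{I+1}\to0$ for $I=\lceil2/\delta\rceil$. So with probability tending to one, uniformly in $T$, every component has at most $2^I$ votes.

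**Step 2: A family of priors.** Call the two groups $G_+$ and $G_-$, and let $G_0$ contain the other models. A *pattern* is a connected directed multigraph with at most $2^I$ edges and with vertices labelled by $+$, $-$ or $0$. Let $R$ be the number of patterns up to isomorphism, and put $M=R+2$ and $\tau'=\min(\tau,B/4)$.

Choose $x_0\in(-B/4-\tau',-B/4)$ and $x_1,\dots,x_M\in(B/4,B/4+\tau')$ so that $x_0,\dots,x_M,e^{x_0},\dots,e^{x_M}$ are algebraically independent over $\mathbb Q$. Almost every choice works. Indeed, each nonzero rational polynomial in these quantities is a nonzero analytic function of $x$, and there are countably many such polynomials.

Let $\nu\in\mathbb R^M$ satisfy
$$
\sum_j\nu_j=0,\qquad\sum_j\nu_j^2=M^{-2}. \tag{A.2}
$$
Under the prior $\Pi_\nu$, the entries of $S$ are independent. They have law $\sum_j(M^{-1}\pm\nu_j)\delta_{x_j}$ in the rows of $G_\pm$, and equal $x_0$ in the rows of $G_0$. Thus $\Pi_{-\nu}$ swaps the two groups.

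For a pattern $P$, let $\Psi_P(\nu)$ be the probability under $\Pi_\nu$ that the tail of every edge beats its head. This is a polynomial in $\nu$ with coefficients in the field $\mathbb F=\mathbb Q(e^{x_0},\dots,e^{x_M})$.

**Step 3: Choosing $\nu$.** The set (A.2) is a sphere of dimension $R$. By the Borsuk–Ulam theorem, some point of it satisfies
$$
\Psi_P(\nu)=\Psi_P(-\nu)\quad\text{for all patterns }P. \tag{A.3}
$$
The Tarski–Seidenberg principle says that a polynomial system over $\mathbb F$ with a real solution has a solution whose coordinates are real and algebraic over $\mathbb F$ (Bochnak, Coste and Roy, 1998). Take such a solution $\nu$ of (A.2)–(A.3).

The numbers $x_1,\dots,x_M$ are algebraically independent over $\mathbb F$, hence over its algebraic closure. Since $\nu\ne0$, the difference between the group means,
$$
\Delta=2\sum_j\nu_jx_j,
$$
is nonzero. It depends only on $B,\tau,\delta$.

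**Step 4: Conclusion.** Under $\Pi_\nu$, the likelihood of a history is a product of factors from the rule, which do not involve $\nu$, and one factor $\Psi_P(\nu)$ for each component. By (A.3), the likelihoods under $\Pi_\nu$ and $\Pi_{-\nu}$ agree whenever all components have at most $2^I$ votes. By Step 1, the two laws are at total variation distance $o(1)$.

We have $\|T\|_\infty\le B$, $\|E\|_\infty\le\tau$ and $\|\beta^\circ\|_{\rm rms}\ge B/4-o(1)$. So by (A.1), both priors give $\mathcal T_1(\tau)$ probability $1-o(1)$ if $\gamma\le B/5$. Their vectors $\beta^\circ$ are at rms distance $|\Delta|/\sqrt2+o(1)$. The group averages of $\mu(T)$ differ by $\Delta+o(1)$ under one prior and by $-\Delta+o(1)$ under the other. All claims follow with $c=|\Delta|/4$. ∎

### A.2 Proof of Theorem 3.2

For $\eta\ge4$, define
$$
c_j=\frac{2}{j\sinh j\eta},\qquad f(z)=\sum_{j\text{ odd}}c_j\cos jz,\qquad|\operatorname{Im}z|<\eta .
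$$
Then $f(\mathbb R)=[-f(0),f(0)]$. Fix $\eta$ so large that $2f(0)\le B$. The $J$th Fourier coefficient of $f$ has size $e^{-\eta J}/J$ for odd $J$. The next lemma shows that likelihoods have coefficients that decay twice as fast.

**Lemma A.1.** Let $k,J\ge1$, $s_1,\dots,s_k\in f(\mathbb R)$ and $Y_1,\dots,Y_k\in\{\pm1\}$. Put $F(x)=\prod_i\sigma(Y_i(f(x)-s_i))$. Then
$$
\Bigl|\int_0^{2\pi}F(x)\cos Jx\,dx\Bigr|\le(CJ^2)^ke^{-2\eta J}.
$$

*Proof.* Write $z=x+iy$, and put $\chi_s(z)=\tanh((f(z)-s)/2)$ for $s\in f(\mathbb R)$. Then $F=\prod_i(1+Y_i\chi_{s_i})/2$.

We have $1/\sinh j\eta=2e^{-j\eta}+O(e^{-3j\eta})$. Therefore $f(z)-2\operatorname{artanh}(e^{-\eta-iz})$ is analytic in a neighborhood of the strip $0\le y\le\eta$. So $f$ extends continuously to $y=\eta$, except at $x\in\pi\mathbb Z$. At those points $|\operatorname{Re}f|\to\infty$ and $\operatorname{Im}f$ stays bounded. Elsewhere on that line,
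$$
\operatorname{Im}f(x+i\eta)=-2\sum_{j\text{ odd}}\frac{\sin jx}{j}=-\frac\pi2\operatorname{sign}(\sin x).
$$
Also $\operatorname{Im}f=0$ when $y=0$ or $x\in\pi\mathbb Z$. The maximum principle gives $0<|\operatorname{Im}f|<\pi/2$ for $0<y<\eta$ and $x\notin\pi\mathbb Z$. For $x\in\pi\mathbb Z$ and $y>0$, we have $|f(z)|=\sum c_j\cosh jy>f(0)\ge|s|$.

It follows that $\chi_s$ is analytic and has no zeros in $0<y<\eta$. It is continuous up to $y=\eta$, where it has modulus one. By Schwarz reflection it extends analytically to $0\le y<2\eta$, with
$$
|\chi_s(x+i(2\eta-y))|=1/|\chi_s(x+iy)|,\qquad0<y\le\eta. \tag{A.4}
$$

Now let $0<y\le1$ and write $s=f(x')$ with $x'$ real. We use
$$
\cos jz-\cos jx'=-2\sin\tfrac{j(z+x')}2\sin\tfrac{j(z-x')}2,\qquad|\sin j\zeta|\le je^{(j-1)|\operatorname{Im}\zeta|}|\sin\zeta|,
$$
together with $c_j/c_1\le e^{-(j-1)\eta}/j$. These give
$$
|f(z)-s|\ge c_1|\cos z-\cos x'|\Bigl(1-\sum_{j\ge3}je^{-3(j-1)}\Bigr)\ge c_1\sinh^2(y/2)\ge\frac{c_1y^2}4 .
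$$
In this range $|f(z)-s|\le1$, so $|\chi_s(z)|\ge cy^2$. By (A.4), $|F|\le(CJ^2)^k$ on the line $y=2\eta-1/J$. Shifting the periodic integral $\int F(z)e^{iJz}dz$ to that line proves the lemma. ∎

**Step 1: The prior.** Let $A$ be a large constant. Let $J$ be the smallest odd integer with $e^{\eta J}\ge AN^{1/4}\log N$. For $N\ge C(A)$,
$$
J\le\log N,\qquad c_J\ge cN^{-1/4}/\log^2N .
$$
Let $\ell_a=(-1)^af(0)$, and let $\zeta_a$ be independent uniform signs. Fix $q\in(0,1/4]$ with $8qf(0)^2\le\tau^2$.

Given $\zeta$, draw the entries independently. With probability $1-q$, set $S_{a,u}=\ell_a$. Otherwise set $S_{a,u}=f(x)$, where $x$ has density $(1+\zeta_a\cos Jx)/2\pi$ on $[0,2\pi]$. The row means are
$$
\beta_a=(1-q)\ell_a+qc_J\zeta_a/2 .
$$
Each entry has variance at most $4qf(0)^2$. So by (A.1), $T\in\mathcal T_1(\tau)$ with probability $1-o(1)$ if $\gamma\le f(0)/4$.

Assumption 5.1 also holds with probability $1-o(1)$. Within one context, after averaging over $\zeta$, the scores are independent. Since $f$ is Lipschitz, each score falls in a given subinterval of $f(\mathbb R)$ with probability at least a constant times its length. Chernoff's bound and a union bound over contexts and a grid of subintervals give the claim.

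**Step 2: Information about one sign.** Fix a model $a$ and reveal all other rows of $S$. Put $M=\lceil20N\rceil$. Stop the history just before the $(M+1)$th vote that involves $a$, ignoring self-comparisons. We bound the Kullback–Leibler divergence between its laws under $\zeta_a=\pm1$ by the chain rule. Only votes that involve $a$ contribute.

Consider the $k$th vote in the cell $(a,u)$. Its conditional probability is $p_k^\pm/p_{k-1}^\pm$, where $p_k^\pm$ is the prior mean of the likelihood of the first $k$ votes in that cell. We have $p_k^\pm\ge c^k$. All opponents have scores in $f(\mathbb R)$, so Lemma A.1 gives
$$
|p_k^+-p_k^-|\le(CJ^2)^ke^{-2\eta J}.
$$
The conditional probabilities are bounded away from 0 and 1. Hence this vote contributes at most $(CJ^4)^ke^{-4\eta J}$.

The rule is context-blind, so the contexts of the successive votes that involve $a$ are independent and uniform. For each of these votes, $k-1$ is therefore dominated by a $\mathrm{Binomial}(M,1/d)$ variable. Using $N\le d/\log^4d$,
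$$
\mathrm{KL}\le Me^{-4\eta J}\,CJ^4\exp(CJ^4M/d)\le C'/A^4 .
$$
Choose $A$ so that this is at most $2/25$. By Pinsker's inequality, the total variation distance is at most $1/5$.

**Step 3: Conclusion.** Let $N_a$ be the number of votes that involve $a$. By Step 2, any guess $\hat\zeta_a$ is wrong with probability at least $2/5-\mathbb P(N_a>M)$. At most $d/10$ models have $N_a>M$. So the expected fraction of wrong signs is at least $3/10$. This fraction therefore exceeds $1/10$ with probability at least $2/9$.

By (A.1), with probability $1-o(1)$, both $\mu(T)$ and $\mu([T]_1)$ are within $o(c_J)$ of $\beta$ in rms. An estimator of either target with error at most $qc_J/10$ thus gives a vector $\hat\beta$ with $\|\hat\beta-\beta\|_{\rm rms}\le qc_J/8$. Then $\hat\zeta_a=\operatorname{sign}(\hat\beta_a-(1-q)\ell_a)$ is wrong for at most a fraction $1/16$ of the models.

So the error exceeds $qc_J/10$ with prior probability at least $2/9-o(1)$. Restricting to the events of Step 1 leaves probability at least $1/5$ for large $d$. ∎

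## B. Proofs for Section 4

Fix a context and drop it from the notation. Write $v_j=w_{b_j}$. The sample-size condition gives $K\ge C\log n$ and $1/n\le\lambda\le1$.

The number of calibration votes for each $j$ is binomial, with mean at least $K/8\ge4m$. So none is missing, in any context, outside an event of probability $n^{-4}$. We may thus analyze the algorithm as if missing votes were supplied. Given the anchors, all the $\tilde v_j$ and $\hat v_j$ are then independent.

### B.1 Averaging of calibration errors

**Lemma B.1.** Let $F_j$ map $[-\rho,\rho]$ into a Hilbert space, with $\|F_j'\|,\|F_j''\|\le L_j$. Put $L^2=K^{-1}\sum_jL_j^2$. With probability at least $1-n^{-5}$,
$$
\Bigl\|\frac1K\sum_j\bigl(F_j(\hat v_j)-F_j(v_j)\bigr)\Bigr\|\le\frac{CL\sqrt{\log n}}K .
$$
The $F_j$ may depend on $\tilde v$. The same holds with $\hat v$ and $\tilde v$ exchanged.

*Proof.* Call the average $X$. We have $\mathbb E(\hat v_j-v_j)^2\le1/m\le C/K$. Clipping occurs with probability at most $2e^{-cm}$, so $|\mathbb E\hat v_j-v_j|\le C/K$. Taylor's formula gives $\|\mathbb EX\|\le CL/K$. Independence gives $\mathbb E\|X-\mathbb EX\|^2\le CL^2/K^2$.

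Changing one of the $m$ votes behind $\hat v_j$ changes $\|X\|$ by at most $2L_j/(Km)$. The squares of these differences sum to at most $CL^2/K^2$. McDiarmid's inequality completes the proof. ∎

### B.2 Proof of Theorem 4.2

The maps $v\mapsto k_v$ and $v\mapsto\phi_v$ from $[-\rho,\rho]$ to $H^2$ have bounded derivatives of each order. Evaluation at a point of $[-\rho,\rho]$ is a uniformly bounded functional on $H^2$.

**Step 1: The operators are close.** Let
$$
\Sigma=\frac1K\sum_jk_{v_j}\otimes k_{v_j},\qquad\tilde\Sigma=\frac1K\sum_jk_{\tilde v_j}\otimes k_{\tilde v_j},\qquad\hat\Sigma=\frac1K\sum_jk_{\hat v_j}\otimes k_{\tilde v_j}.
$$
Apply Lemma B.1 in the Hilbert–Schmidt norm, once for $\tilde\Sigma$ and twice for $\hat\Sigma$. For $C_0$ large,
$$
\|\tilde\Sigma-\Sigma\|\le\lambda/2,\qquad\|\hat\Sigma-\Sigma\|\le\lambda/2. \tag{B.1}
$$

**Step 2: The weights.** By (B.1), $\hat\Sigma+\lambda$ is invertible. Put $\alpha=(\hat\Sigma+\lambda)^{-1}\theta$. Evaluating $(\hat\Sigma+\lambda)\alpha=\theta$ at $\tilde v_i$ shows that $g_j=\alpha(\tilde v_j)$ solves (4.1). The solution is unique, because the matrix $(K^{-1}k_{\hat v_j}(\tilde v_i))_{i,j}$ has the same nonzero eigenvalues as $\hat\Sigma$.

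By (B.1) again, $\langle\alpha,(\Sigma+\lambda/2)\alpha\rangle\le\langle\alpha,\theta\rangle$. With $\Sigma_\lambda=\Sigma+\lambda$, this gives
$$
\|\alpha\|\le\frac C\lambda,\qquad\langle\alpha,\Sigma_\lambda\alpha\rangle\le\frac C\lambda,\qquad\frac1K\sum_jg_j^2=\langle\alpha,\tilde\Sigma\alpha\rangle\le\frac C\lambda. \tag{B.2}
$$
The anchor index of a main vote is uniform, and $|Z|\le C|g_j|$. The bounds on $|Z|$ and $\mathbb E[Z^2\mid a,u]$ follow.

**Step 3: The bias identity.** By Lemma 4.1, $h_{a,u}=h(w_{a,u})$, where
$$
h=\frac1K\sum_jg_j\frac{1+\hat v_j\phi_{v_j}}{1-\hat v_j^2}.
$$
The same lemma gives $k_v=(1+v\phi_v)/(1-v^2)$. Therefore
$$
h=\hat\Sigma\alpha+D\alpha=\theta-\lambda\alpha+D\alpha,\qquad D=\frac1K\sum_j\frac{\hat v_j(\phi_{v_j}-\phi_{\hat v_j})}{1-\hat v_j^2}\otimes k_{\tilde v_j}.
$$

**Step 4: The calibration term.** Condition on $\tilde v$, and apply Lemma B.1 to
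$$
F_j(v)=\frac{v(\phi_{v_j}-\phi_v)}{1-v^2}\otimes\Sigma_\lambda^{-1/2}k_{\tilde v_j}.
$$
Here $F_j(v_j)=0$. By (B.1), $\Sigma_\lambda\succeq\tilde\Sigma+\lambda/2$, so
$$
L^2\le C\operatorname{tr}(\Sigma_\lambda^{-1}\tilde\Sigma)\le C\operatorname{tr}\bigl((\tilde\Sigma+\lambda/2)^{-1}\tilde\Sigma\bigr).
$$
A unit vector of $H^2$ whose first $i$ coefficients vanish is at most $C\rho^i$ in absolute value on $[-\rho,\rho]$. So the $(i+1)$th eigenvalue of $\tilde\Sigma$ is at most $C\rho^{2i}$, and $L^2\le C\log n$.

The lemma now gives $\|D\Sigma_\lambda^{-1/2}\|\le C\log n/K\le C\lambda$. Together with (B.2), this gives $\|D\alpha\|\le C\sqrt\lambda$. We have shown, for any fixed anchors and all $|w|\le\rho_0$,
$$
|h(w)-\theta(w)|\le|\lambda\alpha(w)|+C\sqrt\lambda,\qquad\|\lambda\alpha\|\le C,\qquad\frac1K\sum_j|\lambda\alpha(v_j)|^2\le C\lambda. \tag{B.3}
$$

**Step 5: From anchors to all models.** Let $\bar\Sigma=d_1^{-1}\sum_ak_{w_a}\otimes k_{w_a}$. Work in the span of the $k_{w_a}$, which has dimension at most $d_1$. The matrices
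$$
(\bar\Sigma+\lambda)^{-1/2}(k_{v_j}\otimes k_{v_j}+\lambda)(\bar\Sigma+\lambda)^{-1/2}
$$
are i.i.d., with mean $I$ and norm at most $C/\lambda$. Since $K\lambda=C_0\log n$, (T1) gives $\bar\Sigma\preceq2\Sigma_\lambda$ with probability at least $1-n^{-5}$. By (B.2),
$$
\frac1{d_1}\sum_a|\lambda\alpha(w_a)|^2=\lambda^2\langle\alpha,\bar\Sigma\alpha\rangle\le C\lambda. \tag{B.4}
$$
Combining (B.3) and (B.4) and taking a union bound over contexts proves the theorem. ∎

### B.3 Proof of Theorem 4.3

Condition on the anchors and the calibration rounds. With probability at least $1-n^{-3}$, we have $n_1\ge n/4$. The main votes are i.i.d., and $\mathbb EW=(h_{a,u})$. Theorem 4.2 gives $\|\mathbb EW-t\|_{\rm sp}\le C\varepsilon_n$, where $t=(t_{a,u})$.

The summands of $W/\sqrt{d_1d_2}$ satisfy (T2) with $R,V\le C/(\lambda N)$. Hence
$$
\|W-\mathbb EW\|_{\rm sp}\le C\sqrt{\frac{\log n}{\lambda N}}+\frac{C\log n}{\lambda N}\le CN^{-1/4}.
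$$
Centering the columns is a contraction and maps $t$ to $T$. This proves part 1.

For part 2, let $P$ and $\hat P$ be the leading left singular projectors. The matrix $[\hat T]_r-[T]_r=\hat P(\hat T-T)+(\hat P-P)T$ has rank at most $2r$. By (T4), its normalized spectral norm is at most $C\varepsilon_n$.

For part 3, the coefficients of $\theta_0^2$ are $O(\log j/j)$, so $\theta_0^2\in H^2$. Let $W^{(2)}$ be the matrix $W$ computed with $\theta=\theta_0^2$. The argument for part 1 gives $\|W^{(2)}-(t_{a,u}^2)\|_{\rm sp}\le C\varepsilon_n$. Define
$$
\hat\tau_r^2=\frac{\mathbf 1^\top W^{(2)}\mathbf 1}{d_1d_2}-\Bigl\|\frac{W^\top\mathbf 1}{d_1}\Bigr\|^2_{\rm rms}-\sum_{k\le r}s_k(\hat T)^2. \tag{B.5}
$$
Replacing $W^{(2)},W,\hat T$ by $(t_{a,u}^2),t,T$ turns this expression into $\|T-[T]_r\|^2_{\rm rms}$. It changes each term by at most $C\varepsilon_n$. ∎

## C. Proofs for Section 5

**Lemma C.1.** Suppose a family of scores in one context fills $I\subset[-B,B]$. Let $I'$ be the image of $I$ in the coordinate $w$. For $\psi\in H^2$, let $\operatorname{rms}(\psi)$ be its root mean square over the parameters of the family. For $n$ large,
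$$
\sup_{I'}|\psi|\le C\log^2n\,\bigl(\operatorname{rms}(\psi)+\|\psi\|/n\bigr).
$$

*Proof.* Truncating the power series gives a polynomial $P$ of degree $J\le C\log n$ within $\|\psi\|/n$ of $\psi$ on $[-\rho_0,\rho_0]$. Markov's inequality for polynomials gives $\sup_{I'}|P'|\le2J^2\sup_{I'}|P|/|I'|$. So $|P|\ge\frac12\sup_{I'}|P|$ on a subinterval of length $|I'|/(4J^2)$.

The preimage of this subinterval has length at least $c|I|/J^2\ge|I|/\log^3n$. It therefore contains at least a fraction $1/\log^4n$ of the family. Hence $\sup_{I'}|P|\le2\log^2n\operatorname{rms}(P)$. ∎

### C.1 Proof of Theorem 5.2

Put $\varepsilon'=\varepsilon_n\log^2n\le1$. Apply Lemma C.1 to $\psi=\lambda\alpha$. By (B.3) and (B.4),
$$
\max_{a,u}|h_{a,u}-t_{a,u}|\le C\varepsilon'. \tag{C.1}
$$
Split the main votes into halves, giving estimates $\hat T$ and $\hat T'$. Take singular value decompositions $[T]_r=U\Lambda V^\top$ and $[\hat T]_r=\hat U\hat\Lambda\hat V^\top$.

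Since $U=TV\Lambda^{-1}$, the rows of $U$ have norm at most $B/(\gamma\sqrt{d_1})$. Likewise, the rows of $V$ have norm at most $B/(\gamma\sqrt{d_2})$. Shrink any longer rows of $\hat U$ and $\hat V$ to these lengths, obtaining $\bar U$ and $\bar V$. By (T4), $\hat U$ and $\hat V$ are within $C\varepsilon_n$ of rotations of $U$ and $V$ in Frobenius norm. So the shrinkage moves them by at most $C\varepsilon_n$. Define
$$
G=\bar V\hat\Lambda^{-1}\bar U^\top,\qquad\check L=\hat T'G\hat T'.
$$
By (T4), $\|G-[T]_r^+\|_{\rm op}\le C\varepsilon_n/\sqrt{d_1d_2}$. We have $T[T]_r^+T=[T]_r$. The rows and columns of $T$ have norms at most $B\sqrt{d_2}$ and $B\sqrt{d_1}$. Therefore $\|TGT-[T]_r\|_\infty\le C\varepsilon_n$.

Now condition on the calibration and the first half. Let $W'$ be the uncentered matrix from the second half. Each entry of $W'\bar V/\sqrt{d_2}$ is a sum of independent terms of size at most $C/(\lambda N)$, with total variance at most $C/(\lambda N)$. Bernstein's inequality and (C.1) show that, with probability at least $1-n^{-2}$, every row of $(W'-t)\bar V$ has norm at most $C\varepsilon'\sqrt{d_2}$. Centering at most doubles this, so the same bound holds for $(\hat T'-T)\bar V$.

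The same argument, applied to the centered version of $\bar U$, bounds the rows of $(\hat T'-T)^\top\bar U$ by $C\varepsilon'\sqrt{d_1}$. Since $\|\hat\Lambda^{-1}\|\le C/\sqrt{d_1d_2}$, we obtain $\|\check L-TGT\|_\infty\le C\varepsilon'$. ∎

### C.2 Proof of Proposition 5.3

The bounds (B.3) hold for fixed anchors. By Lemma C.1, $|\lambda\alpha|\le C\varepsilon'$ on an interval $I'\subset[-\rho_0,\rho_0]$ of length at least $c\delta$. Also $|\lambda\alpha|\le C$ on the complex disc $|z|\le\rho$.

The two-constants theorem (Ransford, 1995) gives $|\lambda\alpha(w)|\le C(\varepsilon')^{\omega(w)}$, where $\omega(w)$ is the harmonic measure of $I'$ at $w$ in the slit disc. This measure is at least some $\omega(B,\delta)>0$ on $[-\rho_0,\rho_0]$. Thus (C.1) holds with $(\varepsilon')^\omega$ in place of $\varepsilon'$, and similarly for $\theta_0^2$. The bounds (B.2) are unchanged. The proofs in B.3 and C.1 now apply with this larger error. ∎

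### C.3 Proof of Proposition 5.4

In each context, draw a uniform model $a$. Play it against model 1 at successive arrivals of that context, until the outcome differs from the first outcome $Y_1$. Then start again with a new model.

Let $R$ be the length of the initial run, $H_R=\sum_{i\le R}1/i$, and $p=\sigma(t_{a,u})$. Since $\sum_{k\ge1}H_kp^k=-\log(1-p)/(1-p)$,
$$
\mathbb E[Y_1H_R]=\sum_{k\ge1}H_k\bigl(p^k(1-p)-(1-p)^kp\bigr)=\log\frac p{1-p}=t_{a,u}.
$$
The variable $R$ has geometric tails. So $Z=Y_1H_{\min(R,\lceil C\log n\rceil)}$ has bias at most $1/n$, a bounded second moment, and $|Z|\le C\log\log n$.

With probability at least $1-n^{-3}$, every context completes $M=\lfloor cn/d_2\rfloor$ such series. Let $W$ be the sum of $(d_1/M)Ze_ae_u^\top$ over the first $M$ series of every context. Then (T2) gives $\|W-t\|_{\rm sp}\le C\sqrt{\log n/N}$. Centering the columns gives $\hat T$. As in B.3, the same rate holds for $[\hat T]_r$ under a spectral gap.

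For the lower bound, take $S_{a,u}=\ell_a+c\zeta_aN^{-1/2}$. The centered matrix has rank one. Under any rule, each vote that involves $a$ contributes at most $Cc^2/N$ to the divergence in Step 2 of A.2. For small $c$, the total is at most $2/25$. Step 3 of A.2 then applies, with $\ell$ in place of $(1-q)\ell$ and $cN^{-1/2}$ in place of $qc_J/2$. ∎
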